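# Bayes Risk of Thresholding Estimates and the Priors That Make All Thresholds Tie

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under squared error and the $N(0,1/n)$ prior, every Hodges estimate of a normal mean has the same Bayes risk as the sample mean, whatever its threshold. We ask which symmetric priors have this property under other losses. The normal prior always does. Consider any nonconstant, even, bowl-shaped loss that is continuous at zero and whose tail extends analytically to a half plane with at most exponential growth. We prove that the normal prior is then the only one, unless the loss is a transcendental entire function. This covers every power loss, 0–1 loss, and the Huber and Tukey losses. The exception cannot be dropped: under LINEX loss there are infinitely many such priors, some of them discrete, and we find them all.

## 1 Introduction

Hodges' estimate of the mean of $n$ iid $N(\theta,1)$ observations keeps the sample mean when it is large and otherwise replaces it by zero:

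$$S_n=\bar X_n\,I_{|\bar X_n|>c_n}. \tag{1.1}$$

It is also known as the hard thresholding or pretest estimate. It improves on the MLE near zero and loses to it further out, so the Bayes risk should ordinarily depend on $c_n$. DasGupta and Johnstone (2014, Corollary 1.2.7) point out a striking exception. If the loss is squared error and $\sqrt n\,\theta\sim N(0,1)$, the gain and the loss cancel exactly, for every threshold.

We call a symmetric prior with this property an *indifference prior*. The cancellation is not special to squared error, because under this normal prior $\theta$ and $\bar X_n-\theta$ are exchangeable given the data. This leads to our question. *For a given loss, is the normal the only indifference prior?*

We measure loss by $\ell(\sqrt n(S_n-\theta))$, where $\ell\ge0$ is even and grows at most exponentially, and we describe a prior by the law of $\sqrt n\,\theta$. Our results are as follows.

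a) Suppose $\ell$ is nonconstant, continuous at zero and nondecreasing on $[0,\infty)$. Suppose also that on some half line $[b,\infty)$ it agrees with a function holomorphic and of exponential type in $\operatorname{Re}z\ge b$. *If $\ell$ is not a transcendental entire function, then $N(0,1)$ is the only indifference prior* (Theorem 2.2). The prior is not assumed to have a density or any moments, and the loss may have jumps and flat pieces.

b) Uniqueness also holds, with no analyticity condition, for mixtures of the losses $1-\cos ut$ that are positive away from zero. These include the reflected normal loss (Theorem 2.3).

c) For mixtures of the losses $\cosh at-1$ over a bounded range of $a$, we find all indifference priors (Theorem 2.4). The answer is arithmetic: there is one for $\cosh t+\cosh\sqrt2\,t$, and there are infinitely many for $\cosh t+\cosh 2t$. This also settles LINEX loss.

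d) For continuous losses as in a), a sequence of priors under which the thresholds tie asymptotically, uniformly in the threshold, must converge to $N(0,1)$ (Corollary 2.1).

For squared error, indifference says that the posterior mean is $\bar X_n/2$, and uniqueness is classical; see Diaconis and Ylvisaker (1979). Also for squared error, Kempthorne (1984) proves the related fact that all variable selection rules are admissible among least squares fits, and Roehrig (1984) finds Bayes optimal pretest regions under conjugate priors. Giles (2000) studies the pretest estimate under reflected normal loss.

The closest results beyond squared error that we know of characterize the normal law by different properties. Letac, Mattner and Piccioni (2018) use the medians of its exponential tilts. Barnes, Dytso, Liu and Poor (2024) show that a linear Bayes rule under $|t|^p$ forces a normal prior for $1\le p\le2$, but not for $p>2$. Both problems reduce to translation invariant convolution equations. Our equation is not of that kind, and uniqueness holds for every $p>0$.

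We do not classify all losses. Apart from those in b) and c), transcendental entire losses and losses that violate the tail condition remain open.

## 2 Bayes Risk of Hodges Estimates under General Loss

After rescaling, we observe $X\sim N(\theta,1)$ and use $\delta_\gamma(X)=XI_{|X|>\gamma}$, where $\gamma=\sqrt n\,c_n$. A *loss* is an even Borel function with $0\le\ell(t)\le Ce^{\tau|t|}$ for some $C,\tau$. A *prior* $G$ is a probability measure symmetric about zero. Since the risk of $\delta_\gamma$ is even in $\theta$, an asymmetric prior would give the same Bayes risks as its symmetrization.

Let $Z$ be standard normal, with density $\phi$, and put

$$\triangle(\gamma,G)=\int E_\theta\,\ell(\delta_\gamma(X)-\theta)\,G(d\theta)-E\ell(Z).$$

Thus $G$ is an indifference prior if $\triangle(\gamma,G)=0$ for all $\gamma>0$. Positive constants $C,c$ may depend on $\ell$ and $G$ and may change from line to line.

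### 2.1 Global Formulas

We will use the measure $\mu(d\theta)=G(d\theta)/\phi(\theta)$ and the transforms

$$A(s)=\int\ell(x)\phi(x)e^{sx}dx,\quad A_G(s)=\int\ell(\theta)e^{s\theta}G(d\theta),\quad F(s)=e^{-s^2/2}\int e^{s\theta}G(d\theta).$$

Note that $F(0)=1$, and that $G=N(0,1)$ exactly when $F$ is constant.

**Theorem 2.1** *A prior $G$ is an indifference prior if and only if*

$$\phi*(\ell G)=(\ell\phi)*G\quad\text{a.e.} \tag{2.1}$$

*In particular, $N(0,1)$ is an indifference prior for every loss. Every indifference prior has $\int\ell\,dG=E\ell(Z)$. If it also has an everywhere finite moment generating function, then*

$$A_G(s)=A(s)F(s),\qquad s\in\mathbb C. \tag{2.2}$$

*Proof* The risk of $\delta_\gamma$ minus that of $X$ is

$$e_\gamma(\theta)=\int_{-\gamma}^{\gamma}\big[\ell(\theta)-\ell(x-\theta)\big]\phi(x-\theta)\,dx. \tag{2.3}$$

The integrand is bounded for $|x|\le\gamma$. So $\triangle(\gamma,G)$ is the integral over $[-\gamma,\gamma]$ of the difference of the two sides of (2.1). That difference is even, which proves the equivalence. For $G=N(0,1)$ the two sides coincide. The remaining statements follow by integrating (2.1) against $1$ and $e^{sx}$. ∎

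For real $s$, (2.2) says that the mean of $\ell$ under the exponential tilt of $G$ by $s$ is $E\ell(s+Z)$. The problem is to recover an exponential family from the expectations of this one function.

### 2.2 Losses with an Analytic Tail

**Assumptions on $\ell$**

(1) $\ell$ is nonconstant, continuous at zero, and nondecreasing on $[0,\infty)$.

(2) For some $b>0$, the restriction of $\ell$ to $[b,\infty)$ extends holomorphically to $\operatorname{Re}z\ge b$, with $|\ell(z)|\le Ce^{\tau|z|}$ there.

We first show that an indifference prior has nearly Gaussian tails. We then show that $A$ cannot be very small near the imaginary axis unless $\ell$ is entire. Through (2.2), these two facts will force $F$ to be constant.

Besides the two-constants theorem for harmonic measure (Ransford 1995), we need three known results.

**Lemma 2.1** (Hörmander 1983, Theorem 4.1.9) *Let $v_n$ be subharmonic on a domain and uniformly bounded above on compact sets. Either $v_n\to-\infty$ uniformly on compact sets, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along such a subsequence, $\limsup_n\sup_Kv_n\le\sup_Kv$ for every compact $K$.*

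By the submean inequality, a continuous upper bound for $v$ that holds almost everywhere on an open set holds everywhere on it. We use this without further comment.

**Lemma 2.2** (Phragmén–Lindelöf; see Ransford 1995) *Let $v$ be subharmonic on $\mathbb C$, with $v(z)\le C(1+|z|^\beta)$. If $v\le m$ on two open rays from zero that bound a sector of opening less than $\pi/\beta$, then $v\le m$ in that sector.*

**Lemma 2.3** (Wiman–Valiron; see Hayman 1974) *Let $H$ be a transcendental entire function with maximum modulus $M(r)$ and central index $m(r)$. Then $m$ is nondecreasing and $\log M(r)\ge\int_1^rm(t)\,dt/t-C$. Let $r\to\infty$ outside a suitable set of finite logarithmic measure. At points with $|s|=r$ and $|H(s)|=M(r)$, for each fixed $j$,*

$$H^{(j)}(s)/H(s)=(m(r)/s)^j(1+o(1)).$$

#### 2.2.1 Tails of an Indifference Prior

**Proposition 2.1** *Under (1) and (2), every indifference prior has an everywhere finite moment generating function, and*

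$$|F(x+iy)|\le C\exp\big(|x|^{7/4}+y^2/2\big). \tag{2.4}$$

*Proof* Since $|F(x+iy)|\le F(x)e^{y^2/2}$, it is enough to bound $F$ on the real line.

Suppose first that $\ell$ is constant on $[b,\infty)$. Then $w=\ell(b)-\ell$ is nonnegative, vanishes outside $[-b,b]$, and has $\int w\phi>0$. Equation (2.1) holds with $w$ in place of $\ell$. By Tonelli's theorem, for real $s$,

$$F(s)=\frac{\int w(\theta)e^{s\theta}G(d\theta)}{\int w(x)\phi(x)\cosh(sx)\,dx}\le Ce^{b|s|}.$$

Now suppose that $\ell$ is not constant on $[b,\infty)$. We claim that for large $y$,

$$\ell(y+u)-\ell(y-u)\ge\exp(-Cy^{4/3}\log y),\qquad u=y^{2/3}. \tag{2.5}$$

The function $g(z)=\ell(z+b+1)-\ell(z+b)$ is of exponential type in $\operatorname{Re}z\ge0$, and $g(z_0)\ne0$ for some $z_0>0$. Bound $\log|g(z_0)|$ by the integral of $\log|g|$ against harmonic measure in the half disc $\{|z|<r,\ \operatorname{Re}z>0\}$. On the diameter this measure is dominated by a fixed Cauchy law, so the diameter contributes at most $C\log r$. The semicircle has measure $O(1/r)$, and the arc $\Gamma_r=\{|z|=r,\ \pi/6\le\arg z\le\pi/3\}$ has measure at least $c/r$. Hence

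$$\max_{\Gamma_r}\log|g|\ge-Cr\log r.$$

In the quarter disc $\{|z|<2r,\ 0<\arg z<\pi/2\}$ we have $\log|g|\le Cr$. For $0<h\le r/2$, the boundary interval $[r-h,r+h]$ has harmonic measure at least $ch/r$ from every point of $\Gamma_r$. The two-constants theorem gives

$$\max_{[r-h,r+h]}\log|g|\ge-Ch^{-1}r^2\log r.$$

Taking $r=y-b$ and $h=u-1$, and using monotonicity, we get (2.5).

Next, $\phi(2y-\theta)\phi(\theta)=(2\pi)^{-1}e^{-y^2-(\theta-y)^2}$. So (2.1) at the point $2y$ says, for almost every $y>0$,

$$\int_{\theta>y}[\ell(\theta)-\ell(2y-\theta)]e^{-(\theta-y)^2}\mu(d\theta)=\int_{\theta<y}[\ell(2y-\theta)-\ell(\theta)]e^{-(\theta-y)^2}\mu(d\theta).$$

Both integrands are nonnegative. Put $N(y)=1+\mu([0,y])$. The integrand on the right is at most $Ce^{2\tau y}$ for $0\le\theta<y$, and at most $Ce^{2\tau y}\phi(\theta)$ for $\theta<0$. So the right side is at most $Ce^{2\tau y}N(y)$. Restricting the left side to $[y+u,y+3u]$ and using (2.5), we obtain, for almost every large $y$,

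$$\mu([y+u,y+3u])\le\exp(Cy^{4/3}\log y)\,N(y).$$

Given a large $r$, choose such a $y$ with $y+u\in[r-1,r]$. Then

$$N(r+r^{2/3})\le\exp(Cr^{4/3}\log r)\,N(r).$$

It takes $O(r^{1/3})$ such steps to reach $r$ from a fixed starting point. Therefore $\log N(r)=O(r^{5/3}\log r)$. Finally,

$$F(x)=\int\phi(\theta-x)\mu(d\theta)\le2N(2|x|)+\int\phi(\theta/2)\mu(d\theta).$$

The last integral is finite and $5/3<7/4$, so (2.4) follows. ∎

#### 2.2.2 Behavior Near the Imaginary Axis

Let $\Sigma=\{x+iy:\ y>|x|\}$.

**Proposition 2.2** *Suppose (1) and (2) hold, and $\ell$ is not the restriction of an entire function. Then, as $r\to\infty$,*

$$u_r(z):=r^{-2}\log|A(rz)|\to0\quad\text{in }L^1_{\rm loc}(\Sigma). \tag{2.6}$$

*Proof* Let $s=\sigma+it$ with $|\sigma|\le|t|$. The part of $A(s)$ that comes from $[b,\infty)$ is $\int_0^\infty\ell(b+z)\phi(b+z)e^{s(b+z)}dz$. For $\operatorname{Re}z\ge0$ the integrand has modulus at most

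$$C\exp\big(b|s|+\tau|z|+\operatorname{Re}(sz-z^2/2)\big).$$

Move the path so that it runs from $0$ to $it$ and then along $it+\xi$, $\xi\ge0$. On the first piece $\operatorname{Re}(sz-z^2/2)\le0$. On the second it equals $\frac12(\sigma^2-t^2)-\frac12(\xi-\sigma)^2$. So this part of $A(s)$ is $O(e^{C|s|})$. The same holds for $(-\infty,-b]$, on replacing $s$ by $-s$, and trivially for $[-b,b]$. Thus $|A(s)|\le Ce^{C|s|}$ on $\Sigma$.

The map $w=-s^2$ takes $\Sigma$ onto the right half plane. For large enough constants $\kappa,C_0\ge1$, the function $g(w)=A(s)e^{i\kappa s}/C_0$ is therefore holomorphic there, with $|g|\le1$.

We claim that $\max_Ku_r\to0$ for every closed disc $K\subset\Sigma$. If not, then $u_{r_n}\le-c$ on $K$ for some $r_n\to\infty$. The image of $K$ contains a disc $\{|q|\le\rho\}$, where $q(w)=(w-w_0)/(w+\bar w_0)$, $\operatorname{Re}w_0>0$ and $0<\rho<1$. Outside this disc, the maximum principle gives

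$$\log|g(r_n^2w)|\le-cr_n^2\,\frac{\log|q(w)|}{\log\rho}.$$

Put $w=t^2/r_n^2$, with $t>0$ fixed. Since $r_n^2\log|q(t^2/r_n^2)|\to-2t^2\operatorname{Re}(1/w_0)$, we get $\log|g(t^2)|\le-c't^2$ with $c'>0$. As $A$ is even,

$$|A(it)|\le C_0e^{\kappa|t|-c't^2},\qquad t\in\mathbb R.$$

But $A(it)$ is the Fourier transform of $\ell\phi$. By inversion, $\ell$ agrees almost everywhere with an entire function, and by (1) it then agrees everywhere. This contradiction proves the claim.

By Lemma 2.1, every sequence of radii tending to infinity has a subsequence along which $u_r$ converges to a subharmonic $u\le0$ with $\sup_Ku=0$ on every disc. Upper semicontinuity gives $u\equiv0$. ∎

#### 2.2.3 Uniqueness of the Normal Prior

**Theorem 2.2** *Suppose $\ell$ satisfies (1) and (2) and is not the restriction of a transcendental entire function. Then $N(0,1)$ is the only indifference prior.*

The proof uses scaling limits of subharmonic functions, as in Azarin (2009). Step 1 adapts the sector argument behind Hardy's (1933) uncertainty theorem, and the radii in Step 4 are a version of Pólya peaks.

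*Proof* Let $G$ be an indifference prior. By Proposition 2.1, $F$ is entire and (2.2) holds. Also $|F(-z)|=|F(\bar z)|=|F(z)|$. Write

$$T(r)=\max_{|z|\le r}\log|F(z)|\ge0.$$

In Steps 1–4 we assume that $\ell$ is not entire. Step 5 treats polynomials.

*Step 1: $T(r)=o(r^2)$.* Take any $r_n\to\infty$. By (2.4), $F(0)=1$ and Lemma 2.1, a subsequence of $r_n^{-2}\log|F(r_nz)|$ converges to a subharmonic $v$ with $v(x+iy)\le y^2/2$. Since $\ell G$ is a positive measure,

$$|A(x+iy)F(x+iy)|\le A_G(x)=A(x)F(x)\le C\exp\big(x^2/2+\tau|x|+|x|^{7/4}\big).$$

Together with (2.6), this gives $v(x+iy)\le x^2/2$ in $\Sigma$. In particular, $v\le0$ on the positive imaginary axis.

For $0<\alpha<\pi/2$, the subharmonic function $v-\frac12xy\tan\alpha$ is thus nonpositive on the rays $\arg z=\alpha$ and $\arg z=\pi/2$. By Lemma 2.2 it is nonpositive between them. Letting $\alpha\to0$ and using symmetry, we get $v\le0$ everywhere. Lemma 2.1 now gives $T(r_n)/r_n^2\to0$ along the subsequence, which proves the assertion.

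*Step 2: a series for $F$.* The characteristic function of $G$ is $e^{-t^2/2}F(it)$. By Step 1 we may invert it and shift the contour. This shows that $G$ has density $f\phi$, where

$$f(z)=E\,F(z+iZ)=\sum_{k\ge0}f_kz^k$$

is entire. Moreover,

$$|f(z)|\le e^{T(2|z|)}+Ee^{T(2|Z|)}\le Ce^{T(2|z|)}.$$

By Cauchy's inequality,

$$|f_k|\le C\rho^{-k}e^{T(2\rho)}\quad\text{for all }\rho>0. \tag{2.7}$$

Taking $\rho$ to be an arbitrarily large multiple of $\sqrt k$ shows that $|f_k|^{1/k}=o(k^{-1/2})$. Since $\sum|f_k||x|^k\le Ce^{T(4|x|)}$, we may integrate term by term in $A_G$. Then (2.2) becomes

$$F(s)=\sum_{k\ge0}f_k\,\frac{A^{(k)}(s)}{A(s)}\quad\text{whenever }A(s)\ne0. \tag{2.8}$$

*Step 3: $F$ is small on most of $\Sigma$.* Suppose, for a contradiction, that $F$ is not constant. By the three circles theorem, $V(r)=T(r)-T(r/2)$ is then positive and nondecreasing. We claim that for each closed disc $K\subset\Sigma$,

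$$\text{area}\{z\in K:\ \log|F(rz)|>T(r/2)\}\to0\quad\text{as }r\to\infty. \tag{2.9}$$

Choose $\eta>0$ so that the open $2\eta$-neighborhood $K'$ of $K$ has its closure in $\Sigma$. Let $\zeta_j$ be the zeros of $A(r\,\cdot)$ in $K'$, with multiplicity, and write

$$u_r(z)=h_r(z)+r^{-2}\sum_j\log|z-\zeta_j|,$$

where $h_r$ is harmonic in $K'$. By (2.6), the Laplacian of $u_r$, which is a positive measure, tends to zero. So there are $o(r^2)$ zeros $\zeta_j$. It follows that $h_r\to0$ in $L^1(K')$, and hence that $\nabla h_r\to0$ uniformly within distance $\eta$ of $K$. Thus, for $z\in K$ and $|w|\le\eta$,

$$u_r(z+w)-u_r(z)\le|w|\Big\{o(1)+r^{-2}\sum_j|z-\zeta_j|^{-1}\Big\}.$$

The expression in braces tends to zero in $L^1(K)$.

Fix $\epsilon>0$. Outside a subset of $K$ whose area tends to zero, the braces are at most $\epsilon$ and $u_r(z)\ge-1$. For such $z$, with $s=rz$ and $r$ large,

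$$|A(s+w)|\le|A(s)|\exp\big(\epsilon r|w|+C_1|w|^2\big)\quad\text{for all }w\in\mathbb C, \tag{2.10}$$

where $C_1$ does not depend on $\epsilon$ or $r$. For $|w|\le\eta r$ this is the preceding bound. For $|w|>\eta r$ it follows from $|A(s)|\ge e^{-r^2}$ and the global bound $|A(\zeta)|\le Ce^{|\zeta|^2}$.

For $k\ge1$, apply Cauchy's inequality to (2.10) on the circle of radius $\min\{k/(\epsilon r),\sqrt{k/C_1}\}$. Using $k!\le k^k$, we get

$$|A^{(k)}(s)/A(s)|\le(e^2\epsilon r)^k+(e^2\sqrt{C_1k})^k.$$

Insert this in (2.8). The second terms have a finite sum, because $|f_k|^{1/k}=o(k^{-1/2})$. For the first terms use (2.7) with $\rho=2e^2\epsilon r$. Since $4e^2<30$,

$$\log|F(s)|\le T(30\epsilon r)+C_2,$$

with $C_2$ independent of $\epsilon$ and $r$. Choose a positive integer $j$ with $jV(1)\ge C_2$, and take $30\epsilon=2^{-j-1}$. The right side is then at most $T(r/2)$ for large $r$. This proves (2.9).

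*Step 4: the contradiction.* We choose $\beta\le2$ and $r_n\to\infty$ so that

$$V(r)\le V(r_n)(r/r_n)^\beta\quad\text{for }r\ge r_n. \tag{2.11}$$

There are two cases.

(i) If $V(r)=O(r^{9/5})$, take $\beta=19/10$ and let $r_n$ maximize $V(r)/r^\beta$ over $r\ge n$.

(ii) Otherwise, take $\beta=2$ and pick $\rho_n\to\infty$ with $V(\rho_n)\ge\rho_n^{9/5}$. Let $r_n$ maximize $V(r)/r^2$ over $r\ge\rho_n$, which is possible by Step 1. Then $V(r_n)\ge r_n^{9/5}$.

Define

$$v_n(z)=\frac{\log|F(r_nz)|-T(r_n)}{V(r_n)}.$$

We have $\max_{|z|\le1}v_n=0$. Summing (2.11) over dyadic radii gives $v_n(z)\le C|z|^\beta$. By Lemma 2.1, a subsequence converges to a subharmonic $v$ with

$$v(z)\le C|z|^\beta,\qquad\sup_{|z|\le1}v\ge0. \tag{2.12}$$

By (2.9) and symmetry, $v\le-1$ on $\Sigma$ and on $-\Sigma$.

In case (i), apply Lemma 2.2 to the sector $|\arg z|<\pi/4+\delta$, with $\delta>0$ so small that $\pi/2+2\delta<\pi/\beta$. By symmetry, $v\le-1$ away from zero.

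In case (ii), use (2.4) and $T(r_n)\ge V(r_n)\ge r_n^{9/5}$. They give $v_n\le-1+o(1)$ uniformly on bounded real intervals. By the two-constants theorem in half discs, $v_n(x+iy)\le-1+o(1)+C_\rho|y|$ on each disc $|z|\le\rho$. Hence $v\le-1$ on the real axis. Apply Lemma 2.2 to $0<\arg z<\pi/3$. By symmetry, again $v\le-1$ away from zero.

In both cases $v\le-1$ everywhere, contrary to (2.12). So $F$ is constant.

*Step 5: polynomial losses.* Let $\ell$ have degree $d\ge2$. Then $L(s)=E\ell(s+Z)$ is also a polynomial of degree $d$. With $D=d/ds$, we have $A_G=\ell(D)(e^{s^2/2}F)$. By Leibniz's rule, (2.2) reads $\sum_{k=1}^dL^{(k)}F^{(k)}/k!=0$. In terms of

$$H(s)=e^{s^2/2}F'(s)=\int(\theta-s)e^{s\theta}G(d\theta),$$

this is

$$\sum_{k=1}^d\frac{L^{(k)}(s)}{k!}(D-s)^{k-1}H(s)=0. \tag{2.13}$$

Also, by Proposition 2.1,

$$\log|H(s)|\le\tfrac12(\operatorname{Re}s)^2+o(|s|^2). \tag{2.14}$$

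Suppose $H$ is transcendental. Take $r$ and $s$ as in Lemma 2.3 and put $\omega=m(r)/s^2$. The operator $(D-s)^{k-1}$ differs from its formal binomial expansion by terms $s^aD^j$ with $a+j\le k-3$. Dividing (2.13) by $s^{d-1}H(s)$ and by the leading coefficient of $L$ therefore gives

$$1+\omega+\dots+\omega^{d-1}=\sum_{k=1}^d\binom dk(\omega-1)^{k-1}=o\big((1+|\omega|)^{d-1}\big). \tag{2.15}$$

So $\omega$ approaches the set of $d$th roots of unity other than $1$. In particular, $m(r)\sim r^2$ outside the exceptional set, and by monotonicity for all $r$. Hence $\log M(r)\ge(\frac12-o(1))r^2$. By (2.14) this forces $s^2/r^2\to1$, and so $\omega\to1$, a contradiction.

If $H$ is a nonzero polynomial, the same calculation gives (2.15) with $\omega=0$, which is also impossible. Thus $H=0$ and $F$ is constant. ∎

**Example 2.1** Theorem 2.2 applies to the following losses:

- $|t|^p$ for every $p>0$, and every nonconstant bowl-shaped even polynomial;
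- 0–1 loss $I_{|t|>c}$, truncated squared error, and Tukey's biweight;
- Huber's loss and $(|t|-c)_+$;
- $\log\cosh t$, $\sqrt{1+t^2}-1$, $\log(1+t^2)$ and $t^2/(1+t^2)$;
- $e^{|t|}-1$.

### 2.3 Mixtures of Cosines

The reflected normal loss $1-e^{-at^2}$ is not covered by Theorem 2.2. It belongs to a class for which a direct argument is available. The symmetrization used here and in Section 2.4 is the familiar ground state transform.

**Theorem 2.3** *Let $\ell(t)=\int(1-\cos ut)\,\nu(du)$, where $\nu$ is a symmetric measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,u^2)\,\nu(du)<\infty$. If $\ell(t)>0$ for all $t\ne0$, then $N(0,1)$ is the only indifference prior.*

*Proof* Let $G$ be an indifference prior. Write hats for Fourier transforms, and put $\psi(t)=e^{-t^2/2}$ and $\rho=\hat G/\psi$. The function $\rho$ is real and continuous. Let $\nu_\epsilon$ be the restriction of $\nu$ to $|u|>\epsilon$, and let $\ell_\epsilon$ be the corresponding loss. Then

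$$J_\epsilon(t):=\psi(t)\widehat{\ell_\epsilon G}(t)-\hat G(t)\widehat{\ell_\epsilon\phi}(t)=\int\psi(t)\psi(t+u)[\rho(t)-\rho(t+u)]\,\nu_\epsilon(du).$$

By Theorem 2.1, $J_\epsilon\to0$ pointwise as $\epsilon\to0$. Also,

$$|J_\epsilon(t)|\le\psi(t)E\ell(Z)+\tfrac12\int|2\psi(t)-\psi(t+u)-\psi(t-u)|\,\nu(du).$$

This bound is integrable in $t$, because the second difference has $L^1$ norm at most $C\min(1,u^2)$. Hence $\int J_\epsilon\arctan\rho\,dt\to0$.

Symmetrize this integral under $(t,u)\mapsto(t+u,-u)$, which is legitimate since $\nu_\epsilon$ is finite and $|\psi\rho|\le1$. Monotone convergence gives

$$\iint\psi(t)\psi(t+u)[\rho(t)-\rho(t+u)][\arctan\rho(t)-\arctan\rho(t+u)]\,dt\,\nu(du)=0.$$

The integrand is continuous and nonnegative. So every point of the support of $\nu$ is a period of $\rho$. The periods form a closed group. If it were contained in $h\mathbb Z$ for some $h>0$, we would have $\ell(2\pi/h)=0$. So the group is $\mathbb R$, and $\rho\equiv1$. ∎

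**Remark** Theorem 2.3 covers every nonzero continuous loss with $\ell(0)=0$ that is concave on $[0,\infty)$. As in Pólya's criterion, such a loss is a mixture of $|t|$ and the functions $\min(|t|,c)$, each of which has the required form.

### 2.4 Mixtures of Exponentials and LINEX Loss

We now show that the exception in Theorem 2.2 is needed.

**Theorem 2.4** *Let $\ell(t)=\int(\cosh at-1)\,\nu(da)$, where $\nu$ is a nonzero finite symmetric measure on $[-\tau,\tau]$ with no atom at zero. A prior $G$ is an indifference prior if and only if $\mu=G/\phi$ is invariant under translation by every point of the support of $\nu$.*

*Thus $N(0,1)$ is the only indifference prior if this support generates a dense subgroup of $\mathbb R$. If it generates $h\mathbb Z$, the indifference priors are exactly the probability measures $\phi\mu$ with $\mu$ symmetric and $h$-periodic.*

*Proof* Adding a constant to $\ell$ does not affect (2.1), so we may take $\ell(t)=\int e^{at}\nu(da)$. Then $\ell\phi=\int e^{a^2/2}\phi(\cdot-a)\,\nu(da)$.

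Let $G_a$ and $\mu_a$ be the translates of $G$ and $\mu$ by $a$. Convolution with $\phi$ is injective on finite measures, so (2.1) is equivalent to $\ell G=\int e^{a^2/2}G_a\,\nu(da)$. Dividing by $\phi$ gives the identity of measures

$$\int e^{ax}\big[\mu(dx)-\mu_a(dx)\big]\,\nu(da)=0. \tag{2.16}$$

Invariance of $\mu$ clearly implies (2.16).

Conversely, assume (2.16). Since $\mu$ may be singular, we smooth it. For $0<\epsilon<1/2$, put

$$p(x)=1+\frac{\mu([x-\epsilon,x+\epsilon])}{2\epsilon},\qquad k(x,a)=e^{ax-x^2}.$$

Applying (2.16) to the interval $[x-\epsilon,x+\epsilon]$ gives

$$\Big|\int k(x,a)[p(x)-p(x-a)]\,\nu(da)\Big|\le C\epsilon\int k(x,a)[p(x)+p(x-a)]\,\nu(da). \tag{2.17}$$

Because $\int\phi\,d\mu=1$, we have, uniformly in $\epsilon$,

$$0\le\log p(x)\le C(1+x^2)\log\frac1\epsilon,\qquad\iint(1+x^2)\,k(x,a)[p(x)+p(x-a)]\,dx\,\nu(da)\le C.$$

Multiply (2.17) by $\log p(x)$ and integrate. Using $k(x-a,-a)=k(x,a)$ to symmetrize, we get

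$$\iint k(x,a)[p(x)-p(x-a)][\log p(x)-\log p(x-a)]\,dx\,\nu(da)\le C\epsilon\log\frac1\epsilon.$$

Now $(p-q)(\log p-\log q)\ge(p-q)^2/(p+q)$ for $p,q>0$. By the Cauchy–Schwarz inequality,

$$\iint k(x,a)\,|p(x)-p(x-a)|\,dx\,\nu(da)\to0\quad\text{as }\epsilon\to0.$$

For each continuous $g$ of compact support, Fatou's lemma then gives $\int g\,d\mu=\int g\,d\mu_a$ for $\nu$-almost every $a$. By continuity in $a$, this holds on the whole support of $\nu$. ∎

**Example 2.2** Consider LINEX loss $e^{at}-at-1$, with $a>0$ (see Zellner 1986). It is not even. But under a symmetric prior the error $\delta_\gamma(X)-\theta$ is symmetric, so the Bayes risks are those of the even part, $\cosh at-1$. The indifference priors are therefore the priors $\phi\mu$ with $\mu$ symmetric and $a$-periodic.

They include the densities proportional to

$$\phi(\theta)\big[1+\rho\cos(2\pi\theta/a)\big],\qquad|\rho|\le1.$$

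This is the periodic modulation used by Stieltjes and by Heyde (1963) in the lognormal moment problem. They also include the discrete priors $G^0$ on $a\mathbb Z$ and $G^1$ on $a(\mathbb Z+\frac12)$ with masses proportional to $\phi$.

| $a$ | $G^0(\{0\})$ | Variance of $G^0$ | Variance of $G^1$ |
|---|---|---|---|
| 1 | 0.399 | 1.000 | 1.000 |
| 2 | 0.787 | 0.860 | 1.144 |
| 3 | 0.978 | 0.196 | 2.252 |
| 4 | 0.999 | 0.011 | 4.000 |

*For $a=3$, one prior gives probability $0.978$ to $\theta=0$, and yet no threshold helps. The other excludes $|\theta|<1.5$, and yet no threshold hurts.*

**Remark** Exponential growth of the loss is not by itself responsible, since uniqueness holds for $e^{|t|}-1$. Indeed, any change of $\cosh at-1$ on a bounded set that preserves evenness and (1) restores uniqueness, by Theorem 2.2.

### 2.5 Asymptotic Indifference

For squared error and a fixed smooth prior on $\sqrt n\,\theta$, DasGupta and Johnstone (2014, Theorem 1.2.9) show that unit variance is enough for $\triangle(\gamma,G)\to0$ as $\gamma\to\infty$. Uniformity in the threshold is a much stronger requirement.

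**Corollary 2.1** *Suppose $\ell$ is continuous, satisfies (1), and has $N(0,1)$ as its only indifference prior. If $G_n$ are priors with $\sup_\gamma|\triangle(\gamma,G_n)|\to0$, then $G_n$ converges weakly to $N(0,1)$.*

*Proof* The function $e_\gamma$ in (2.3) is continuous and vanishes at infinity. So every vague subsequential limit of $G_n$ integrates each $e_\gamma$ to zero. It therefore equals $\lambda N(0,1)$ for some $\lambda\in[0,1]$.

Letting $\gamma\to\infty$ and using Fatou's lemma gives $\int\ell\,dG_n\le E\ell(Z)+o(1)$. Hence

$$\lambda E\ell(Z)+(1-\lambda)M\le E\ell(Z)\quad\text{for every }M<\sup\ell.$$

Since $\sup\ell>E\ell(Z)$, we must have $\lambda=1$. ∎
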